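\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\UE}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\side}[1]{\langle #1\rangle}
\newcommand{\samp}{\xleftarrow{\$}}
\newcommand{\Lap}{\mathtt{Lap}}
\newcommand{\then}{\mathbin{;}}
\newcommand{\Rule}[3]{\frac{\begin{array}{c}#2\end{array}}{#3}\ \text{[#1]}}

\title{Transitivity and Code Motion in Approximate Relational Hoare Logic\\ for Continuous Random Samplings}
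\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sato's continuous apRHL accepts arbitrary relations as assertions, except in its transitivity rule, which requires measurable ones. We study when this requirement can be dropped. No change of lifting removes it: on standard Borel spaces, a reflexive relational lifting of the sub-Giry monad that preserves the composition of all relations must relate all measures. Nevertheless, the logic with the unrestricted rule derives only valid judgements.

This soundness depends on the order of samplings. Suppose that samples of a probability measure are coupled along a group of measure-preserving maps, and that discrete samplings may be moved past other samplings. We prove that the logic is then sound if and only if the group action is hyperfinite. For rotations of Gaussian noise this means dimension at most two. Shifts of Laplace noise also remain sound under such moves. If two Laplace samplings may be exchanged, however, the logic proves $\varepsilon$-differential privacy of a program that almost surely outputs its secret. The negative results use non-measurable assertions obtained from the axiom of choice.
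\end{abstract}

\section{Introduction}
Approximate relational Hoare logic (apRHL) \cite{BKOZ} proves differential privacy by relating two runs of a program. Its transitivity rule [comp] relates $c_1$ to $c_3$ through an intermediate program $c_2$. This rule expresses hybrid arguments and group privacy. It is also how program transformations enter a relational proof, the most basic of which is the exchange of two independent samplings \cite{BGZ}. For discrete distributions both principles are sound with arbitrary assertions, because the relational lifting that interprets judgements can be chosen to preserve relation composition \cite{Star}.

Sato \cite{Sato} extended apRHL to continuous samplings by a graded lifting of the sub-Giry monad that needs no witness distributions. This lifting accepts arbitrary relations, but it does not preserve their composition (see also \cite{KSU}). His rule [comp] therefore requires that the postconditions send measurable sets to measurable sets, and he names this as a weakness of the logic. On a memory with two real variables and the Borel $\sigma$-algebra, even $x\side1=x\side2$ violates the requirement. It is easy to admit analytic relations (Proposition~\ref{prop:analytic}), but these are not closed under negation. Natural relations, such as contextual equivalence, can be coanalytic and not Borel \cite{Feller}.

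Later liftings for continuous distributions handle other divergences and higher types \cite{Span,SK,Aguirre}. Two questions about the original weakness have, to our knowledge, remained unanswered. Does some better lifting preserve all compositions? Can a false privacy claim be derived if the side condition is ignored?

\subsection{Contributions}
We answer both questions in ZFC, for standard Borel spaces.
\begin{itemize}
\item There is no better lifting. A reflexive lifting of the sub-Giry monad that preserves all compositions is trivial (Theorem~\ref{thm:collapse}). The proof involves only the unit grade, so the choice of privacy notion plays no part.
\item The side condition can still be erased. The rules of the continuous apRHL, with [comp] for arbitrary relations, derive only valid judgements (Theorem~\ref{thm:sound}).
\item Let samples of a probability measure be coupled along a group $H$ of measure-preserving maps. Add the axiom [dswap], which exchanges a discrete sampling with an independent sampling. The resulting logic is sound \emph{if and only if} the action of $H$ is hyperfinite. With the axiom [swap] for arbitrary independent samplings, soundness forces almost all orbits of every countable subgroup to be finite (Theorem~\ref{thm:main}).
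\item With [swap] and unrestricted [comp], the usual Laplace rules certify a loop-free program that has no privacy at all (Theorem~\ref{thm:leak}).
\end{itemize}
The table gives instances. In every entry [comp] is unrestricted and every axiom is valid.
\begin{center}
\begin{tabular}{l|ccc}
couplings of continuous samples & no code motion & [dswap] & [swap]\\ \hline
shifts on $\RR$ (Laplace, Gauss, Cauchy) & sound & sound & unsound\\
rotations of Gaussian noise in $\RR^2$ & sound & sound & unsound\\
rotations of Gaussian noise in $\RR^n$, $n\ge3$ & sound & unsound & unsound\\
all measure-preserving bijections of $[0,1]$ & sound & unsound & unsound
\end{tabular}
\end{center}
The tools come from the theory of paradoxical decompositions \cite{TW} and from orbit equivalence \cite{KM}. We credit them where they are used.

\subsection{Preliminaries}
\paragraph{Relations}
All measurable spaces are standard Borel, and measurable means Borel. A relation $\Phi\subseteq X\times Y$ is an \emph{arbitrary} subset. We write $\Phi(A)$ for the image of $A$, $\Eq$ for equality, $\top$ for the total relation, and
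\[
\Phi\then\Psi=\{(x,z)\mid \exists y.\ (x,y)\in\Phi,\ (y,z)\in\Psi\}.
\]
The notation $(f,g)\colon\Phi\to\Psi$ means that $(f(x),g(y))\in\Psi$ for all $(x,y)\in\Phi$. For real functions, $f\le_\Phi g$ means that $f(x)\le g(y)$ for all $(x,y)\in\Phi$. For $[0,1]$-valued functions we put $\sup\emptyset=0$ and $\inf\emptyset=1$. Analytic sets are universally measurable \cite{Kechris}.

\paragraph{The Witness-Free Lifting}
Let $\G X$ be the space of subprobability measures on $X$. The Kleisli lifting of a measurable $k\colon X\to\G Y$ is $k^\sharp(\nu)(B)=\int k(x)(B)\,d\nu(x)$. For a \emph{grade} $(\gamma,\delta)$ with $\gamma\ge1$ and $\delta\ge0$, the lifting of \cite{Sato} is
\[
\G^{(\gamma,\delta)}\Phi=\{(\nu_1,\nu_2)\mid \nu_1(A)\le\gamma\nu_2(B)+\delta\text{ for all Borel }A,B\text{ with }\Phi(A)\subseteq B\}.
\]
Integrating over level sets gives the equivalent condition \cite{Sato}
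\begin{equation}\label{eq:tests}
\int f\,d\nu_1\le\gamma\int g\,d\nu_2+\delta\quad\text{for all Borel $[0,1]$-valued $f,g$ with }f\le_\Phi g.
\end{equation}
A mechanism is $(\varepsilon,\delta)$-differentially private for a symmetric adjacency relation exactly when it maps that relation into $\G^{(e^\varepsilon,\delta)}\Eq$.

\section{Liftings of the Giry Monad and Relation Composition}
\begin{definition}
A \emph{relational lifting} $L$ of $\G$ assigns to each $\Phi\subseteq X\times Y$ a relation $L\Phi\subseteq\G X\times\G Y$ such that, for measurable $f,g,k,l$,
\begin{itemize}
\item[(F)] $(f,g)\colon\Phi\to\Psi$ implies $(\G f,\G g)\colon L\Phi\to L\Psi$;
\item[(K)] $(k,l)\colon\Phi\to L\Psi$ implies $(k^\sharp,l^\sharp)\colon L\Phi\to L\Psi$.
\end{itemize}
It is \emph{reflexive} if $(\nu,\nu)\in L\Eq$ for all $\nu$. It \emph{preserves composition} if $L\Phi\then L\Psi\subseteq L(\Phi\then\Psi)$. It is \emph{trivial} if $L\Phi=\G X\times\G Y$ for all $\Phi$.
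\end{definition}
The component at the unit grade of any graded lifting \cite{Katsumata,Sato} satisfies (F) and (K). In particular, $\G^{(1,0)}$ is a nontrivial reflexive lifting.

To see that $\G^{(1,0)}$ does not preserve composition, let $\lambda$ be the uniform measure on $[0,1]$, and let a set $A$ and its complement both have outer measure $1$. The pair $(\lambda,\lambda)$ lies in the lifting of the diagonal of $A$, and in the lifting of the diagonal of the complement. These diagonals compose to $\emptyset$, and $(\lambda,\lambda)\notin\G^{(1,0)}\emptyset$. One might hope to exclude such pairs by choosing a smaller lifting. We show that (K) prevents this.

\subsection{Four Slides}
Fix $h>0$ and let $\TT=\RR/h\ZZ$. A \emph{slide} of $\TT^3$ adds to one coordinate an arbitrary function of the other two. Its inverse is again a slide. Ab\'ert \cite{Abert} and Komj\'ath \cite{Komjath} showed that a bounded number of slides produces any permutation of the plane. We need much less, and give a direct proof. It adapts Sierpi\'nski's well-ordering argument \cite{Sierpinski} and does not use the continuum hypothesis.

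\begin{lemma}\label{lem:slides}
Some composite $\pi$ of four slides maps $\{(x,y,z)\mid z\ne0\}$ into $\{(x,y,z)\mid z=0\}$.
\end{lemma}
\begin{proof}
Well-order $\TT$ by $\prec$ so that each point has fewer than $|\TT|$ predecessors. The subgroup $N_x$ generated by $\{y\mid y\preceq x\}$ has cardinality less than $|\TT|$, so it has $|\TT|$ cosets. Choose $t\colon\TT^2\to\TT$ such that, for each $x$, the map $z\mapsto t(x,z)+N_x$ is a bijection onto $\TT/N_x$. Let $j(x,y)$ be the unique $z$ with $y+t(x,z)\in N_x$.

Let $S$ be the slide $(x,y,z)\mapsto(x,y,z+j(x,y))$ followed by the slide $(x,y,z)\mapsto(x,y+t(x,z),z)$. If $z\ne0$, the second coordinate of $S(x,y,z)$ is outside $N_x$. Hence $S$ maps $\{z\ne0\}$ into $\{x\prec y\}$. Exchanging the roles of $x$ and $y$ gives a composite $S'$ of two slides that maps $\{z\ne0\}$ into $\{y\prec x\}$. The two target sets are disjoint, so $\pi=S'^{-1}\circ S$ is as required.
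\end{proof}

\subsection{The Collapse Theorem}
\begin{theorem}\label{thm:collapse}
Every reflexive relational lifting of $\G$ that preserves composition is trivial.
\end{theorem}
\begin{proof}
Let $\lambda$ be the uniform probability on $\TT$. We first show that $(\lambda^3,\lambda^3)\in L\Phi$ when $\Phi$ is the graph of a slide.

Write the slide as $(p,u)\mapsto(p,u+\varphi(p))$, where $u$ is the coordinate that moves and $p\in\TT^2$. Put $k(p)=\delta_p\otimes\lambda$. For fixed $p$, the continuous maps $u\mapsto(p,u)$ and $u\mapsto(p,u+\varphi(p))$ send $\Eq_\TT$ into $\Phi$, and both push $\lambda$ to $k(p)$. Reflexivity and (F) give $(k(p),k(p))\in L\Phi$. The kernel $k$ is measurable whatever $\varphi$ is. So (K) applies to $(k,k)\colon\Eq_{\TT^2}\to L\Phi$ and yields $(k^\sharp\lambda^2,k^\sharp\lambda^2)\in L\Phi$. By Fubini's theorem $k^\sharp\lambda^2=\lambda^3$, whichever coordinate moves.

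Since $L$ preserves composition, $(\lambda^3,\lambda^3)\in L\Pi$ for the graph $\Pi$ of the map $\pi$ of Lemma~\ref{lem:slides}. Let $D$ be the diagonal of $\{z\ne0\}$. Let $r\colon\TT^3\to\TT^3$ replace a third coordinate $0$ by $h/2$ and fix all other points. Then $(r,r)\colon\Eq\to D$ and $\G r(\lambda^3)=\lambda^3$, so $(\lambda^3,\lambda^3)\in LD$. As $D\then\Pi\then D=\emptyset$, we obtain $(\lambda^3,\lambda^3)\in L\emptyset$.

Now take any relation $\Psi$ and any measures $\nu_1,\nu_2$ on its spaces. The constant kernels with values $\nu_1$ and $\nu_2$ send $\emptyset$ into $L\Psi$. By (K), $(\nu_1,\nu_2)\in L\Psi$.
\end{proof}
The same proof works for the Giry monad of probability measures.

If the lifting need only be defined on a class of relations, the obstruction can appear just above the analytic ones. The $\boldsymbol\Sigma^1_2$ relations are exactly the composites of coanalytic relations.

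\begin{proposition}\label{prop:analytic}
\leavevmode
\begin{enumerate}
\item[(i)] If $\Phi(A)$ is universally measurable for every Borel $A$, for instance if $\Phi$ is analytic, then $\G^{(\gamma,\delta)}\Phi\then\G^{(\gamma',\delta')}\Psi\subseteq\G^{(\gamma\gamma',\delta+\gamma\delta')}(\Phi\then\Psi)$ for every $\Psi$.
\item[(ii)] The existence of a nontrivial reflexive lifting that is defined on the $\boldsymbol\Sigma^1_2$ relations and preserves their composition is independent of ZFC, if ZFC is consistent.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\nu_1,\nu_2,\nu_3$ be related by the two liftings, and let $A,C$ be Borel with $\Psi(\Phi(A))\subseteq C$. Choose Borel sets $B_-\subseteq\Phi(A)\subseteq B_+$ of equal $\nu_2$-measure. Then $\nu_1(A)\le\gamma\nu_2(B_+)+\delta$ and $\nu_2(B_-)\le\gamma'\nu_3(C)+\delta'$.

(ii) Under Martin's axiom and the negation of the continuum hypothesis, $\boldsymbol\Sigma^1_2$ sets are universally measurable \cite{MS}. Then $\G^{(1,0)}$ is such a lifting by (i).

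Under the axiom of constructibility, $\TT$ has a $\boldsymbol\Sigma^1_2$ well-ordering $\prec$ of type $\omega_1$ \cite{Jech}. Let $D$ and $D'$ be the diagonals of $\{x\prec y\}$ and $\{y\prec x\}$. For fixed $x$, changing the map $y\mapsto(x,y)$ on a countable set makes it land in $\{x\prec y\}$. So reflexivity and (F) put $(\delta_x\otimes\lambda,\delta_x\otimes\lambda)$ in $LD$, and (K) gives $(\lambda^2,\lambda^2)\in LD$. Likewise $(\lambda^2,\lambda^2)\in LD'$. Since $D\then D'=\emptyset$, the last step of Theorem~\ref{thm:collapse} shows that $L$ is trivial.
\end{proof}

\section{A Graded Lifting that Preserves Composition}
By Theorem~\ref{thm:collapse}, a lifting that justifies unrestricted [comp] must lift a different monad. We use a subnormalised form of upper previsions \cite{Walley}.

\begin{definition}
An \emph{upper expectation} on a set $X$ is a map $P$ from the bounded functions $X\to[0,\infty)$ to $[0,\infty)$ that is monotone, subadditive and positively homogeneous, with $P(1)\le1$. The sets $\UE X$ of upper expectations form a monad on sets, with $\eta(x)(f)=f(x)$ and $k^\sharp(P)(f)=P(x\mapsto k(x)(f))$. We put
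\[
\UE^{(\gamma,\delta)}\Phi=\{(P,Q)\mid P(f)\le\gamma Q(g)+\delta\text{ for all $[0,1]$-valued }f\le_\Phi g\}.
\]
\end{definition}
This is \eqref{eq:tests} without measurability of the test functions. That freedom permits the interpolation in (iii) below, which is familiar from Kantorovich lax extensions \cite{WS}.

\begin{proposition}\label{prop:U}
The relation $\UE^{(\gamma,\delta)}\Phi$ is monotone in $\Phi$, $\gamma$ and $\delta$. It contains $(0,0)$ and is closed under pointwise suprema of increasing sequences. Moreover:
\begin{enumerate}
\item[(i)] $(\eta,\eta)\colon\Phi\to\UE^{(1,0)}\Phi$;
\item[(ii)] $(k,l)\colon\Phi\to\UE^{(\gamma',\delta')}\Psi$ implies $(k^\sharp,l^\sharp)\colon\UE^{(\gamma,\delta)}\Phi\to\UE^{(\gamma\gamma',\delta+\delta')}\Psi$;
\item[(iii)] $\UE^{(\gamma,\delta)}\Phi\then\UE^{(\gamma',\delta')}\Psi\subseteq\UE^{(\gamma\gamma',\delta+\gamma\delta')}(\Phi\then\Psi)$.
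\end{enumerate}
\end{proposition}
\begin{proof}
Only (ii) and (iii) need an argument.

(ii) We use the truncation from \cite{Sato}. Let $(P,Q)\in\UE^{(\gamma,\delta)}\Phi$ and $f\le_\Psi g$. Put $F(x)=k(x)(f)$ and $G(y)=l(y)(g)$. Then $(F-\delta')^+\le_\Phi\min(\gamma'G,1)$, and hence
\[
P(F)\le P((F-\delta')^+)+\delta'\le\gamma\gamma'Q(G)+\delta+\delta'.
\]

(iii) Let $P_1,P_2,P_3$ be related by the two liftings, and let $f\le_{\Phi;\Psi}g$. The function $w(y)=\sup\{f(x)\mid(x,y)\in\Phi\}$ satisfies $f\le_\Phi w$ and $w\le_\Psi g$. Hence $P_1(f)\le\gamma P_2(w)+\delta\le\gamma\gamma'P_3(g)+\gamma\delta'+\delta$.
\end{proof}

We say that $P\in\UE X$ \emph{extends} $\nu\in\G X$ if $P(f)=\int f\,d\nu$ for all bounded Borel $f\ge0$. The greatest extension is the outer integral $\nu^*(f)=\inf\{\int f'\,d\nu\mid f'\ge f\text{ Borel}\}$. If $P$ extends $\nu$ and $\nu$ is concentrated on a Borel set $A$, then subadditivity gives
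\begin{equation}\label{eq:support}
P(f)=P(f\chi_A).
\end{equation}
In particular, a measure concentrated on a countable set has only one extension.

\begin{lemma}\label{lem:compare}
Let $P$ and $Q$ extend $\nu_1$ and $\nu_2$.
\begin{enumerate}
\item[(i)] If $(P,Q)\in\UE^{(\gamma,\delta)}\Phi$, then $(\nu_1,\nu_2)\in\G^{(\gamma,\delta)}\Phi$.
\item[(ii)] If $R$ is Borel and $(\nu_1,\nu_2)\in\G^{(\gamma,\delta)}R$, then $(\nu_1^*,\nu_2^*)\in\UE^{(\gamma,\delta)}R$.
\item[(iii)] If in (ii) one of $\nu_1,\nu_2$ is concentrated on a countable set, then $(P,Q)\in\UE^{(\gamma,\delta)}R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Test with indicator functions of Borel sets.

(ii) Let $f\le_R g$, and let $g'$ be Borel with $g\le g'\le1$. Put $f'(x)=\inf\{g'(y)\mid(x,y)\in R\}$, so that $f\le f'\le_R g'$. Each set $\{f'<t\}$ is analytic. So there are $[0,1]$-valued Borel functions $f_-\le f'\le f_+$ that agree $\nu_1$-almost everywhere. By \eqref{eq:tests},
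\[
\nu_1^*(f)\le\int f_+\,d\nu_1=\int f_-\,d\nu_1\le\gamma\int g'\,d\nu_2+\delta.
\]
Take the infimum over $g'$.

(iii) If $\nu_2$ is concentrated on a countable set, then $Q=\nu_2^*$ and $P\le\nu_1^*$, so (ii) applies. Suppose that $\nu_1$ is concentrated on a countable set $A$, and let $f\le_R g$. The functions $f\chi_A$ and $g'(y)=\sup\{f(x)\mid x\in A,\ (x,y)\in R\}$ are Borel, and $f\chi_A\le_R g'\le g$. Apply \eqref{eq:tests} and \eqref{eq:support}.
\end{proof}

\section{The Continuous apRHL with Unrestricted Transitivity}
\subsection{The Language pWHILE}
We use the language of \cite{BKOZ,Sato}, with \emph{atomic} commands $a$ and commands $c$:
\begin{align*}
a&::=\mathtt{skip}\mid\mathtt{null}\mid x\leftarrow e\mid x\samp d(e_1,\dots,e_n),\\
c&::=a\mid c;c\mid\mathtt{if}\ b\ \mathtt{then}\ c\ \mathtt{else}\ c\mid\mathtt{while}\ b\ \mathtt{do}\ c.
\end{align*}
Sequencing is taken to be associative. Types denote nonempty standard Borel spaces, operations denote Borel maps, and probabilistic operations denote measurable kernels. The space $\Mem$ of memories is the product over a finite typing context, which we assume to contain the variables used below.

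The semantics $\sem c\colon\Mem\to\G\Mem$ is the usual one. The command $\mathtt{null}$ denotes the zero measure, and sequencing is Kleisli composition. A loop denotes the supremum of its approximants $w_0=\mathtt{null}$ and $w_{N+1}=\mathtt{if}\ b\ \mathtt{then}\ (c;w_N)\ \mathtt{else}\ \mathtt{skip}$.

\subsection{Judgements}
A judgement has the form $c_1\lesssim_{(\gamma,\delta)}c_2\colon\Psi\Rightarrow\Phi$, where $\Psi$ and $\Phi$ are arbitrary relations on $\Mem$. It is \emph{valid} if
\[
(\sem{c_1},\sem{c_2})\colon\Psi\to\G^{(\gamma,\delta)}\Phi.
\]
We omit the grade $(1,0)$. Inside assertions, $e\side1$ and $e\side2$ are the values of $e$ in the two memories, and $\to$ is implication. A proof system is \emph{sound} if all the judgements it derives are valid.

The symmetric judgement of \cite{Sato} is the conjunction of ours with its mirror image $c_2\lesssim_{(\gamma,\delta)}c_1\colon\Psi^{\mathrm{op}}\Rightarrow\Phi^{\mathrm{op}}$. It is derived by deriving both halves.\footnote{This reading corrects two details of the arXiv text of \cite{Sato}, both unrelated to measurability. The error term of symmetric [comp] is the maximum, not the minimum, of $\delta+\gamma\delta'$ and $\delta'+\gamma'\delta$: consider an event of probabilities $2t,t,0$, for small $t$, and the grades $(2,0)$ and $(1,t)$. Also, [Forall-Eq] needs its own premises for each half: consider the distributions $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$ with $\gamma=\frac32$.}

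\subsection{Proof Rules}
One axiom covers the atomic commands:
\[
\Rule{atom}{\text{for each }(m_1,m_2)\in\Psi\text{ there is a Borel }R\subseteq\Phi\text{ with }(\sem{a_1}m_1,\sem{a_2}m_2)\in\G^{(\gamma,\delta)}R}{a_1\lesssim_{(\gamma,\delta)}a_2\colon\Psi\Rightarrow\Phi}
\]
The relation $R$ may depend on the memories in any way. The rules for assignments and $\mathtt{skip}$ are instances in which $R$ is a single pair. The sampling rules of \cite{Sato} are instances in which $R$ consists of the pairs $(m_1[x:=u],m_2[y:=u])$, or of the pairs $(m_1[x:=u],m_2[y:=u+r])$. So their users have no measurability to check.

The remaining rules are called \emph{structural}. The letter $\alpha$ stands for a grade.
\[
\Rule{seq}{c_1\lesssim_{(\gamma,\delta)}c_2\colon\Psi\Rightarrow\Theta\\ c_1'\lesssim_{(\gamma',\delta')}c_2'\colon\Theta\Rightarrow\Phi}{c_1;c_1'\lesssim_{(\gamma\gamma',\delta+\delta')}c_2;c_2'\colon\Psi\Rightarrow\Phi}
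\qquad
\Rule{comp}{c_1\lesssim_{(\gamma,\delta)}c_2\colon\Psi\Rightarrow\Phi\\ c_2\lesssim_{(\gamma',\delta')}c_3\colon\Psi'\Rightarrow\Phi'}{c_1\lesssim_{(\gamma\gamma',\delta+\gamma\delta')}c_3\colon\Psi\then\Psi'\Rightarrow\Phi\then\Phi'}
\]
\[
\Rule{weak}{c_1\lesssim_\alpha c_2\colon\Psi\Rightarrow\Phi\\ \Psi'\subseteq\Psi\quad\Phi\subseteq\Phi'\quad\alpha\le\alpha'}{c_1\lesssim_{\alpha'}c_2\colon\Psi'\Rightarrow\Phi'}
\qquad
\Rule{case}{c_1\lesssim_\alpha c_2\colon\Psi_i\Rightarrow\Phi\quad(i\in J)}{c_1\lesssim_\alpha c_2\colon\bigcup_{i\in J}\Psi_i\Rightarrow\Phi}
\]
\[
\Rule{cond}{c_1\lesssim_\alpha c\colon\Psi\wedge b\side1\Rightarrow\Phi\qquad c_2\lesssim_\alpha c\colon\Psi\wedge\neg b\side1\Rightarrow\Phi}{\mathtt{if}\ b\ \mathtt{then}\ c_1\ \mathtt{else}\ c_2\lesssim_\alpha c\colon\Psi\Rightarrow\Phi}
\]
\[
\Rule{while}{(b_1\side1=b_2\side2)\supseteq\Theta_0\supseteq\dots\supseteq\Theta_n\qquad c_1\lesssim c_2\colon\Theta_n\wedge b_1\side1\Rightarrow\Theta_n\\
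c_1\lesssim_{(\gamma_k,\delta_k)}c_2\colon(\Theta_k\setminus\Theta_{k+1})\wedge b_1\side1\Rightarrow\Theta_{k+1}\quad(0\le k<n)}{\mathtt{while}\ b_1\ \mathtt{do}\ c_1\lesssim_{(\prod_k\gamma_k,\sum_k\delta_k)}\mathtt{while}\ b_2\ \mathtt{do}\ c_2\colon\Theta_0\Rightarrow\Theta_0\wedge\neg b_1\side1}
\]
\[
\Rule{frame}{c_1\lesssim_\alpha c_2\colon\Psi\Rightarrow\Phi\qquad(\sem{c_1},\sem{c_2})\colon\Theta\to\mathrm{Range}(\Theta)}{c_1\lesssim_\alpha c_2\colon\Psi\wedge\Theta\Rightarrow\Phi\wedge\Theta}
\]
\[
\Rule{Forall-Eq}{x\text{ has a countable type}\\ c_1\lesssim_{(\gamma,\delta_i)}c_2\colon\Psi\Rightarrow(x\side1=i\to x\side2=i)\quad\text{for all }i}{c_1\lesssim_{(\gamma,\sum_i\delta_i)}c_2\colon\Psi\Rightarrow x\side1=x\side2}
\]
We also include the mirror image of [cond]. The index set of [case] is arbitrary and may be empty. As in \cite{Sato}, $\mathrm{Range}(\Theta)$ relates two measures if they are concentrated on Borel sets $A$ and $B$ with $A\times B\subseteq\Theta$. The side condition of [frame] holds whenever $\Theta$ does not depend on the variables that the commands write. The rule [Forall-Eq] originates in \cite{BGGHS}.

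The two-sided rule for conditionals follows from [cond], its mirror image and [case]. The bounded loop rule of \cite{Sato}, with invariant $\Theta$ and variant $e$, is the case $\Theta_k=\Theta\wedge e\side1\ge k$. The case $n=0$ treats unbounded loops at no cost.

\subsection{Soundness}
Since $\G^{(\gamma,\delta)}$ does not preserve composition, we carry a stronger invariant than validity through a derivation.

A \emph{model} chooses, for each atomic command $a$ and memory $m$, an upper expectation $\hat a(m)$ that extends $\sem am$. It determines $\hat c\colon\Mem\to\UE\Mem$ for all commands by Kleisli composition in $\UE$, case distinction, and pointwise suprema of the increasing loop approximants. A judgement is \emph{true} in the model if $(\hat c_1,\hat c_2)\colon\Psi\to\UE^{(\gamma,\delta)}\Phi$.

\begin{proposition}\label{prop:model}
In every model, true judgements are valid and the structural rules preserve truth.
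\end{proposition}
\begin{proof}
By induction on $c$, the upper expectation $\hat c(m)$ extends $\sem cm$. The step for sequencing uses that $m\mapsto\int f\,d(\sem cm)$ is Borel when $f$ is. So truth implies validity by Lemma~\ref{lem:compare}(i).

The rules [seq], [comp] and [weak] preserve truth by Proposition~\ref{prop:U}. The rules [case] and [cond] do so because truth is a condition on each pair of initial memories separately. For the next two rules, fix such a pair, and put $P=\hat c_1(m_1)$, $Q=\hat c_2(m_2)$ and $\nu_j=\sem{c_j}m_j$.

For [frame], take $A\times B\subseteq\Theta$ from the side condition. If $f\le_{\Phi\wedge\Theta}g$, then $f\chi_A\le_\Phi\max(g,1-\chi_B)$. By \eqref{eq:support}, the values of $P$ and $Q$ on these two functions are $P(f)$ and $Q(g)$.

For [Forall-Eq], the premises give $\nu_1(x=i)\le\gamma\nu_2(x=i)+\delta_i$. Let $f\le_{x\side1=x\side2}g$, and put $w(i)=\sup\{f(m)\mid m(x)=i\}$. The function $m\mapsto w(m(x))$ is Borel and lies between $f$ and $g$. Hence
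\[
P(f)\le\sum_iw(i)\,\nu_1(x=i)\le\gamma\sum_iw(i)\,\nu_2(x=i)+\sum_i\delta_i\le\gamma Q(g)+\sum_i\delta_i.
\]

For [while], put $\alpha_k=(\prod_{k\le j<n}\gamma_j,\sum_{k\le j<n}\delta_j)$. We show by induction on $N$ that, for all $k\le n$, the $N$-th approximants map $\Theta_k$ into $\UE^{\alpha_k}(\Theta_0\wedge\neg b_1\side1)$. For $N=0$ both are zero. For the step, take a pair of memories in $\Theta_k$. Since $\alpha_k$ decreases with $k$, we may assume that $k$ is the largest such index. The guards agree. If they are false, use Proposition~\ref{prop:U}(i). If they are true, apply Proposition~\ref{prop:U}(ii) to the premise for $\Theta_k$ and the induction hypothesis for $\min(k+1,n)$. Finally take suprema over $N$.
\end{proof}

\begin{theorem}\label{thm:sound}
The system consisting of [atom] and the structural rules, with [comp] for arbitrary relations, is sound.
\end{theorem}
\begin{proof}
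Take the model $\hat a(m)=(\sem am)^*$. Every instance of [atom] is true in it by Lemma~\ref{lem:compare}(ii). Apply Proposition~\ref{prop:model}.
\end{proof}
This model interprets a program by iterated outer integrals. They are a classical way to avoid measurability in dynamic programming \cite{BS}, and upper Riemann sums play a related role in unary program verification \cite{Batz}. Outer integrals do not commute, so the model remembers the order of the samplings. The next section shows that some memory of the order is necessary.

\section{Code Motion}
Two samplings $a$ and $a'$ are \emph{independent} if they write different variables and neither reads the variable that the other writes. Consider the axiom
\[
\Rule{swap}{a\text{ and }a'\text{ are independent samplings}}{a;a'\lesssim a';a\colon\Eq\Rightarrow\Eq}
\]
It is valid by Fubini's theorem. Call a sampling \emph{discrete} if its variable has a countable type. We write [dswap] for the case of [swap] in which at least one of the two samplings is discrete.

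\subsection{Couplings along a Group}
Let $X$ be an uncountable standard Borel space, $\lambda$ a $\sigma$-finite measure on $X$, and $H$ a group of $\lambda$-preserving Borel bijections of $X$. In this section every sampling is either discrete or \emph{continuous}. The latter means that it has type $X$ and that its distribution always has a density with respect to $\lambda$.

The system $\mathrm{apRHL}(H)$ has the structural rules, the instances of [atom] in which at most one command is a continuous sampling, and the following axiom for two continuous samplings:
\[
\Rule{$H$-rand}{\text{for each }(m_1,m_2)\in\Psi\text{ there is }s\in H\text{ such that}\\
(m_1[x:=u],m_2[y:=su])\in\Phi\text{ for all }u\in X,\\
\sem{\nu_1}m_1(B)\le\gamma\,\sem{\nu_2}m_2(sB)+\delta\text{ for all Borel }B}{x\samp\nu_1\lesssim_{(\gamma,\delta)}y\samp\nu_2\colon\Psi\Rightarrow\Phi}
\]
This is a continuous form of the bijection rule of \cite{BGZ}. It is an instance of [atom], so $\mathrm{apRHL}(H)$ is sound for every $H$.

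\begin{definition}
Let $V_0$ be the space of all bounded real functions on $X$ that vanish outside a Borel set of finite measure. An \emph{$H$-invariant integral} is a positive linear functional $I$ on $V_0$ that agrees with $\int\cdot\,d\lambda$ on Borel functions and satisfies $I(f\circ s)=I(f)$ for all $s\in H$.
\end{definition}
When $\lambda$ is a probability, this is the same as an invariant, finitely additive extension of $\lambda$ to all subsets. In that case the definition makes sense for any set of bijections, Borel or not.

\begin{definition}
Let $\lambda$ be a probability. The action of $H$ is \emph{hyperfinite} if, for every finite $S\subseteq H$ and $\varepsilon>0$, there is a Borel set $B$ with $\lambda(B)\le\varepsilon$ such that the graph with edges $\{x,sx\}$, $s\in S$, has only finite components once $B$ is deleted.
\end{definition}
For countable $H$ this is a standard form of hyperfiniteness of the orbit relation modulo null sets \cite{KM,Elek}.

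\begin{theorem}\label{thm:main}
Let $\lambda$ be a probability. Assume that the language can sample from $\lambda$ and from the uniform distribution on $\{1,\dots,N\}$ for each $N$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mathrm{apRHL}(H)$ with [dswap] is sound;
\item[(b)] there is an $H$-invariant integral;
\item[(c)] the action of $H$ is hyperfinite.
\end{enumerate}
Moreover, if $\mathrm{apRHL}(H)$ with [swap] is sound, then for every countable subgroup of $H$, almost every point has a finite orbit.
\end{theorem}
We prove the theorem in four lemmas.

\subsection{Soundness and Invariant Integrals}
\begin{lemma}\label{lem:linear}
If a $\sigma$-finite $\lambda$ has an $H$-invariant integral $I$, then $\mathrm{apRHL}(H)$ with [dswap] is sound.
\end{lemma}
\begin{proof}
Let $V$ be the space of functions $f$ with $|f|\le u$ for some integrable Borel $u$. Give it the seminorm $\lambda^*(|f|)$, which $H$ preserves. The truncations $f\chi_{\{1/n\le u\le n\}}$ show that $V_0$ is dense in $V$, and $|I(f)|\le\lambda^*(|f|)$ on $V_0$. So $I$ extends by continuity to $V$. The extension is positive, linear and invariant, and it agrees with the integral on Borel functions.

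Define a model as follows. If $a$ is a continuous sampling of $x$ with density $p$ in the memory $m$, put
\[
\hat a(m)(f)=I\bigl(u\mapsto p(u)f(m[x:=u])\bigr).
\]
The other atomic commands denote measures concentrated on countable sets, and we take their unique extensions. By Proposition~\ref{prop:model}, it suffices to show that the axioms are true. The permitted instances of [atom] are true by Lemma~\ref{lem:compare}(iii).

For [$H$-rand], fix the memories and $s$, and let $p,q$ be the two densities. The premise for $B=\{p>\gamma\,q\circ s\}$ gives $\int(p-\gamma\,q\circ s)^+d\lambda\le\delta$. Let $f\le_\Phi g$, and put $F(u)=f(m_1[x:=u])$ and $G(u)=g(m_2[y:=u])$. Then $F\le G\circ s$, so
\[
pF\le\gamma\,(qG)\circ s+(p-\gamma\,q\circ s)^+.
\]
Applying $I$ gives $I(pF)\le\gamma I(qG)+\delta$.

For [dswap], let $x$ be sampled with density $p$ and $y$ with weights $w_v$. By independence, $p$ and $w_v$ do not depend on the order. Put $F_v(u)=f(m[x:=u,y:=v])$. The two orders give $I(p\sum_vw_vF_v)$ and $\sum_vw_vI(pF_v)$. These are equal because $\sum_vw_vF_v$ converges uniformly. For two discrete samplings, exchange the two sums.
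\end{proof}

The converse turns a failure of invariant extension into a derivation. Its first step is the Hahn--Banach argument behind Tarski-type alternatives between invariant measures and paradoxical decompositions \cite{TW}. The new step is to execute the paradox in the logic, using one uniform integer that is sampled sometimes before and sometimes after the continuous samples.

\begin{lemma}\label{lem:paradox}
Under the hypotheses of Theorem~\ref{thm:main}, consider a sound system that contains the rules of $\mathrm{apRHL}(H)$ and [dswap]. Let $c=(x_1\samp\lambda;\dots;x_n\samp\lambda)$. Let $K$ be the set of all bijections $s$ of $X^n$, Borel or not, for which the system derives
\[
c\lesssim c\colon\top\Rightarrow\vec x\side2=s(\vec x\side1).
\]
Then $\lambda^n$ has a $K$-invariant integral.
\end{lemma}
\begin{proof}
Suppose not. Let $C$ be the linear span of the functions $f-f\circ s$, with $f$ bounded and $s\in K$. If the outer integral were nonnegative on $C$, the Hahn--Banach theorem would extend the zero functional on $C$ to a linear functional below the outer integral. That would be a $K$-invariant integral. Hence there are bounded $f_1,\dots,f_k$, elements $s_1,\dots,s_k\in K$ and a bounded Borel $u$ with
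\[
\sum_{j=1}^k(f_j-f_j\circ s_j)\le u,\qquad\int u\,d\lambda^n<0.
\]
Replace $f_j$ by $\lfloor Mf_j\rfloor$ plus a constant, and $u$ by $Mu+k$, for large $M$. We may thus assume that the $f_j$ take nonnegative integer values.

Choose a positive integer $D\ge\sum_{j\ge1}f_j\circ s_j$. Put $f_0=D-\sum_{j\ge1}f_j\circ s_j$ and $s_0=\mathrm{id}$, which belongs to $K$ by [$H$-rand] and [seq]. Every $f_j$ is now at most $D$. Identify $\{0,\dots,k\}\times\{0,\dots,D-1\}$ with $\{1,\dots,N\}$, and define for $y\in X^n$
\[
\mathrm{Out}(y)=\{(j,l)\mid l<f_j(s_jy)\},\qquad\mathrm{In}(y)=\{(j,l)\mid l<f_j(y)\}.
\]
Then $|\mathrm{Out}(y)|=D$ and $|\mathrm{In}(y)|\le D+u(y)$. Also, $(j,l)\in\mathrm{Out}(y)$ implies $(j,l)\in\mathrm{In}(s_jy)$.

Choose permutations $\sigma_y$ and $\tau_y$ of $\{1,\dots,N\}$ such that $\sigma_y$ maps $\{1,\dots,D\}$ onto $\mathrm{Out}(y)$, and $\tau_y$ maps $\mathrm{In}(y)$ onto an initial segment. Consider the bijections
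\[
T_1(y,i)=(y,\sigma_yi),\qquad T_2(y,(j,l))=(s_jy,(j,l)),\qquad T_3(y,i)=(y,\tau_yi).
\]
If $i\le D$ and $T_3T_2T_1(y,i)=(y',i')$, then $i'\le D+u(y')$.

Let $a$ sample a variable $i$ uniformly from $\{1,\dots,N\}$. Write $[T]$ for the assertion $(\vec x,i)\side2=T((\vec x,i)\side1)$. We derive $c;a\lesssim c;a\colon\top\Rightarrow[T]$ for each of the three bijections.
\begin{itemize}
\item For $T_1$ and $T_3$, couple $c$ by the identity. Then couple $a$ by [atom] along $\sigma_{\vec x}$ or $\tau_{\vec x}$. For each pair of memories this uses a finite, hence Borel, relation.
\item For $T_2$, start from $a;c$. Couple $a$ by the identity, use [case] on the value $(j,l)$ of $i$, and use the judgement for $s_j$ with [frame]. This gives $a;c\lesssim a;c\colon\top\Rightarrow[T_2]$. From [dswap], identity couplings, [seq] and [comp] we obtain $c;a\lesssim a;c$ and $a;c\lesssim c;a$, both with the specification $\Eq\Rightarrow\Eq$. Two more uses of [comp] give the required judgement.
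\end{itemize}
By [comp] and [weak], the system derives
\[
c;a\lesssim c;a\colon\top\Rightarrow\bigl(i\side1\le D\ \to\ i\side2\le D+u(\vec x\side2)\bigr).
\]
Both events in this postcondition are Borel, and $D+u\ge0$. Validity therefore gives
\[
\frac DN\le\frac1N\int(D+u)\,d\lambda^n<\frac DN,
\]
which contradicts soundness.
\end{proof}
Lemma~\ref{lem:linear} gives (b)$\Rightarrow$(a). Lemma~\ref{lem:paradox} with $n=1$ gives (a)$\Rightarrow$(b), since $H\subseteq K$ by [$H$-rand].

\subsection{Hyperfiniteness}
The next lemma combines Hall's marriage theorem with the isoperimetric description of hyperfiniteness due to Kaimanovich \cite{Kaimanovich} and Elek \cite{Elek}. We include a proof of the form that we need.

We use two standard facts about the orbit relation of a countable subgroup of $H$ \cite{KM}. First, every Borel injection that moves points within their orbits preserves $\lambda$. Consequently, counting inside a Borel family of finite subsets of orbits can be integrated (mass transport). Second, every Borel family of nonempty finite subsets of orbits has a maximal disjoint Borel subfamily \cite[Lemma 7.3]{KM}.

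\begin{lemma}\label{lem:hyper}
A probability $\lambda$ has an $H$-invariant integral if and only if the action of $H$ is hyperfinite.
\end{lemma}
\begin{proof}
($\Leftarrow$) By the Hahn--Banach theorem, the integral has a positive linear extension $I_0$ to all bounded functions. Given $S$ and $\varepsilon$, take $B$ from the definition. Partition $X$ into the finite components of $X\setminus B$ and the singletons of $B$. Let $Ef(x)$ be the average of $f$ over the class of $x$. By mass transport, $I_0\circ E$ again extends the integral.

For $s\in S$, the set $B_s$ of points that $s$ moves out of their class is contained in $B\cup s^{-1}B$. For a class $F$ we have $|sF\setminus F|=|F\setminus sF|=|F\cap B_s|$. So $|E(f\circ s)-Ef|\le2\|f\|_\infty E\chi_{B_s}$, and
\[
|I_0E(f\circ s)-I_0Ef|\le4\varepsilon\|f\|_\infty.
\]
A weak$^*$ cluster point of the functionals $I_0\circ E$, as $S$ grows and $\varepsilon\to0$, is an invariant integral.

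($\Rightarrow$) Let $I$ be an invariant integral, and fix $S$ and $\varepsilon$. We may assume that $S$ is symmetric and contains the identity. Orbits now refer to the group generated by $S$. For a Borel set $A$ and a finite $F\subseteq A$, put $\partial F=(SF\cap A)\setminus F$. Call $F$ \emph{good} if it is nonempty, lies in one orbit, and $|\partial F|\le\varepsilon|F|$.

We claim that $A$ contains a good set whenever $\lambda(A)>0$. Otherwise $|SF\cap A|\ge(1+\varepsilon)|F|$ for all finite $F\subseteq A$. So there is $n$ with $|S^nF\cap A|\ge2|F|$ for all such $F$. Hall's theorem for locally finite graphs then gives two injections $A\to A$ with disjoint images, each moving every point by an element of $S^n$. By finite additivity and invariance, both images have $I$-mass $\lambda(A)$. This gives $2\lambda(A)\le\lambda(A)$, a contradiction.

Take a maximal disjoint Borel family of good subsets of $A$. Let $U$ be its union, and let $W$ be the union of the sets $\partial F$ over its members. Then $\lambda(U)>0$. Indeed, otherwise we could remove from $A$ the orbits that meet $U$, apply the claim, and enlarge the family. By mass transport, $\lambda(W)\le\varepsilon\lambda(U)$.

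Start with $A=X$, and repeatedly replace $A$ by $A\setminus(U\cup W)$, taking intersections at limit stages. The successive sets $U$ are disjoint and have positive measure, so $A$ becomes null at a countable stage. Let $B$ be the union of this null set and all the sets $W$. Then $\lambda(B)\le\varepsilon$.

Every point outside $B$ lies in a chosen good set. Suppose that an edge joins two different chosen sets $F$ and $F'$, where $F$ was chosen no later than $F'$. Then its endpoint in $F'$ lies in $\partial F\subseteq B$. Hence every component of $X\setminus B$ is finite.
\end{proof}

\subsection{Exchanging Two Continuous Samplings}
The following lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:finite}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\mathrm{apRHL}(H)$ with [swap] is sound. Let $H_0$ be a countable subgroup of $H$, and let $Z$ be the Borel set of points with infinite $H_0$-orbit. Then $\lambda(Z)=0$.
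\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:paradox} with $n=2$. For every function $\varphi\colon X\to H$, the set $K$ contains $(x,y)\mapsto(x,\varphi(x)y)$ by [$H$-rand] and [seq]. By [swap] and [comp] it also contains $(x,y)\mapsto(\varphi(y)x,y)$. Let $I$ be a $K$-invariant integral for $\lambda^2$.

We first show that, for finite $F\subseteq H_0$ and $\varepsilon>0$, some $s\in H_0$ satisfies
\begin{equation}\label{eq:far}
\lambda\{y\in Z\mid sy\in Fy\}<\varepsilon.
\end{equation}
Equip $\{(y,y')\mid y\in Z,\ y'\in H_0y\}$ with the integral over $y$ of the counting measure in $y'$. The group $H_0$ acts unitarily on the corresponding $L^2$ space through the second coordinate. It permutes the indicator functions $e_s$ of the graphs of its elements. The left side of \eqref{eq:far} is the inner product of $e_s$ with the indicator of $\{y'\in Fy\}$. If it were at least $\varepsilon$ for all $s$, the vector of least norm in the closed convex hull of the $e_s$ would be nonzero and invariant. But for almost every $y$, an invariant vector is constant and square-summable on the infinite set $H_0y$, and hence zero. This proves \eqref{eq:far}.

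Write $H_0$ as an increasing union of finite symmetric sets $F_r$, $r\ge1$. Choose a base point in each orbit. Let $\rho(y)$ be the least $r$ such that an element of $F_r$ carries the base point of the orbit of $y$ to $y$. Two points of one orbit with $\rho\le r$ then differ by an element of $F_r^2$. Put $W=\{(x,y)\in Z^2\mid\rho(y)\le\rho(x)\}$.

Fix $N$ and $\varepsilon$. For each $r$, use \eqref{eq:far} to choose $s_{r,1},\dots,s_{r,N}$ successively so that
\[
B_r=\{y\in Z\mid s_{r,i}y\in F_r^2s_{r,j}y\text{ for some }j<i\}
\]
has measure less than $\varepsilon2^{-r}$. Let $B=\bigcup_rB_r$ and $T_i(x,y)=(x,s_{\rho(x),i}y)$. If $y\notin B$, at most one of the points $T_i(x,y)$ lies in $W$. Hence $\sum_i\chi_W\circ T_i\le1+N\chi_{X\times B}$, and so $I(\chi_W)\le1/N+\varepsilon$.

It follows that $I(\chi_W)=0$. By symmetry, the same holds for the transpose of $W$. These two sets cover $Z^2$, so $\lambda(Z)^2=0$.
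\end{proof}
We claim no converse. Under the continuum hypothesis, [swap] is unsound for every atomless $\lambda$, even if $H$ is trivial. To see this, let $\prec$ well-order $X$ in type $\omega_1$, and let $c=(x\samp\lambda;y\samp\lambda)$. One-sided instances of [atom] give $c\lesssim\mathtt{skip};\mathtt{skip}\colon\top\Rightarrow x\side1\prec y\side1$. With [swap] they also give $\mathtt{skip};\mathtt{skip}\lesssim c\colon\top\Rightarrow y\side2\prec x\side2$. Composing the second judgement with the first yields an empty postcondition for two terminating programs.

\subsection{Mechanisms}
If $H$ is abelian, a $\sigma$-finite $\lambda$ always has an invariant integral \cite{TW}. Indeed, take a positive linear extension $I_0$ of the integral to $V_0$, and apply an invariant mean on $H$ to the bounded function $s\mapsto I_0(f\circ s)$.

\begin{corollary}\label{cor:mechanisms}
Consider $\mathrm{apRHL}(H)$ with [dswap]. In (ii) and (iii), let the language be as in Theorem~\ref{thm:main}.
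\begin{enumerate}
\item[(i)] For Lebesgue measure on $\RR^n$ and the group of translations, it is sound.
\item[(ii)] For the standard Gaussian measure on $\RR^n$ and $H=\mathrm{SO}(n)$, it is sound if and only if $n\le2$. With [swap] it is unsound for all $n\ge2$.
\item[(iii)] For the uniform measure on $[0,1]$ and all measure-preserving Borel bijections, it is unsound.
\end{enumerate}
\end{corollary}
\begin{proof}
The groups in (i), and in (ii) for $n\le2$, are abelian, so Lemma~\ref{lem:linear} applies.

For $n\ge3$, an invariant integral evaluated on cones would give a rotation-invariant, finitely additive probability on all subsets of the sphere $S^{n-1}$. The Hausdorff--Banach--Tarski paradox excludes this \cite{TW}. For [swap], an irrational rotation of two coordinates gives almost every point an infinite orbit. In both cases apply Theorem~\ref{thm:main}.

For (iii), there is a measure-preserving Borel isomorphism between $[0,1]$ and Gaussian $\RR^3$ \cite[Theorem 17.41]{Kechris}. It carries $\mathrm{SO}(3)$ into $H$.
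\end{proof}
Part (i) covers the rules [Lap], [Gauss], [Cauchy], [LapGen] and [LapNull] of \cite{Sato}, since each couples two densities on $\RR$ along a translation. Part (iii) shows that Theorem~\ref{thm:sound}, with the full axiom [atom], does not survive the addition of [dswap].

\section{An Example: An Algorithm that Publishes Its Secret}
Let $\Lap(e)$ be the Laplace distribution with mean $e$ and scale $1$. For $h>0$, consider the following algorithm with a Boolean secret $d$ and a Boolean output $o$:
\[
\mathtt{Leak}_h\ =\ x\samp\Lap(0);\ \ y\samp\Lap(0);\ \ z\samp\Lap(0);\ \ o\leftarrow d\oplus[z\in h\ZZ].
\]
Here $\oplus$ is exclusive or. Since $h\ZZ$ is null, $o=d$ almost surely. So the algorithm is not $(\varepsilon,\delta)$-differentially private for any $\varepsilon$ and any $\delta<1$.

We use only two sampling rules, both taken from \cite{BGGHS,Sato}:
\[
\Rule{Lap}{\Psi\subseteq(|e_1\side1-e_2\side2|<r)}{v\samp\Lap(e_1)\lesssim_{(e^r,0)}v\samp\Lap(e_2)\colon\Psi\Rightarrow v\side1=v\side2}
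\]
\[
\Rule{LapNull}{v\text{ does not occur in }e_1,e_2}{v\samp\Lap(e_1)\lesssim v\samp\Lap(e_2)\colon\Psi\Rightarrow v\side1-v\side2=e_1\side1-e_2\side2}
\]

\begin{theorem}\label{thm:leak}
For every $\varepsilon>0$ and $h=\varepsilon/4$, the invalid judgement
\[
\mathtt{Leak}_h\lesssim_{(e^\varepsilon,0)}\mathtt{Leak}_h\colon\top\Rightarrow o\side1=o\side2
\]
has a finite derivation from [Lap], [LapNull], the assignment rule, [swap] and the structural rules.
\end{theorem}
\begin{proof}
Let $c_0$ consist of the three samplings. For a memory $m$, let $\bar m\in\TT^3$ be the values of $(x,y,z)$ modulo $h$. We first derive, for every slide $S$ of $\TT^3$,
\begin{equation}\label{eq:slide}
c_0\lesssim_{(e^h,0)}c_0\colon\top\Rightarrow\{(m_1,m_2)\mid\bar m_2=S(\bar m_1)\}.
\end{equation}
Let $v$ be the variable that $S$ moves. Let $\varphi(m)\in[0,h)$ represent the amount by which it moves; this depends only on the other two sampled variables.

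By [LapNull] and [frame], each sampling is related to itself with the specification $\Eq\Rightarrow\Eq$. So [swap], [seq] and [comp] let us reorder $c_0$ on both sides, and we may assume that $v$ is sampled last. For the first two samplings, [LapNull] and [frame] establish the assertion $\Theta$ that both of these variables agree in the two memories.

For the last sampling, take a further real variable $k$, and put $\Theta'=\Theta\wedge(k\side2=-\varphi\side1)$. Neither $\Theta$ nor $\Theta'$ depends on $v$. Hence [Lap], [LapNull] and [frame] give
\begin{align*}
v\samp\Lap(0)&\lesssim_{(e^h,0)}v\samp\Lap(k)\colon\Theta'\Rightarrow\Theta'\wedge v\side1=v\side2,\\
v\samp\Lap(k)&\lesssim v\samp\Lap(0)\colon\Theta\Rightarrow\Theta\wedge v\side1-v\side2=k\side1.
\end{align*}
Apply [comp]. The composite precondition contains $\Theta$, because $k$ can be chosen freely in the middle memory. The composite postcondition implies $\Theta\wedge v\side2=v\side1+\varphi\side1$. With [seq] and [weak], this proves \eqref{eq:slide}.

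Write $b$ for $[z\in h\ZZ]$. For all $\beta,\beta'\in\{0,1\}$ we now derive
\begin{equation}\label{eq:bits}
c_0\lesssim_{(e^{4h},0)}c_0\colon\top\Rightarrow(b\side1=\beta\to b\side2=\beta').
\end{equation}
If $\beta=\beta'$, use \eqref{eq:slide} for the identity. If $(\beta,\beta')=(1,0)$, use the slide that adds $h/2$ to $z$. If $(\beta,\beta')=(0,1)$, compose \eqref{eq:slide} for the four slides of Lemma~\ref{lem:slides}.

Fix an output $i$ and secrets $d_1,d_2$. Take $\beta=d_1\oplus i$ and $\beta'=d_2\oplus i$ in \eqref{eq:bits}. Add $d\side1=d_1\wedge d\side2=d_2$ by [frame], and append the assignment. The resulting postcondition implies $o\side1=i\to o\side2=i$. Conclude by [case] over the four pairs $(d_1,d_2)$ and [Forall-Eq] over the two values of $i$.
\end{proof}
The conclusion is its own mirror image, so it is also the symmetric judgement that expresses $\varepsilon$-differential privacy. By Theorem~\ref{thm:sound}, the derivation cannot avoid [swap]. By Corollary~\ref{cor:mechanisms}(i), it cannot use [dswap] in its place.

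Finally, our results give a safe way to combine [atom], [swap] and all structural rules. It suffices to require that the first postcondition of [comp] be analytic \emph{when the derivation of one of its premises uses} [swap]. Indeed, subderivations without [swap] have valid conclusions by Theorem~\ref{thm:sound}. The remaining uses of [comp] preserve validity by Proposition~\ref{prop:analytic}(i). The other structural rules preserve validity by the proof of Proposition~\ref{prop:model}, read with Borel test functions. No other assertion needs to be checked.

\begin{thebibliography}{99}
\bibitem{Abert} M.~Ab\'ert. Symmetric groups as products of abelian subgroups. \emph{Bull. London Math. Soc.} 34, 2002.
\bibitem{Aguirre} A.~Aguirre, G.~Barthe, M.~Gaboardi, D.~Garg, S.~Katsumata and T.~Sato. Higher-order probabilistic adversarial computations: categorical semantics and program logics. \emph{ICFP}, 2021. arXiv:2107.01155.
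\bibitem{Feller} G.~Barthe, R.~Crubill\'e, U.~Dal Lago and F.~Gavazzo. On Feller continuity and full abstraction. \emph{ICFP}, 2022. arXiv:2207.10590.
\bibitem{Star} G.~Barthe, T.~Espitau, J.~Hsu, T.~Sato and P.-Y.~Strub. Relational $\star$-liftings for differential privacy. \emph{Log. Methods Comput. Sci.} 15, 2019. arXiv:1705.00133.
\bibitem{BGGHS} G.~Barthe, M.~Gaboardi, B.~Gr\'egoire, J.~Hsu and P.-Y.~Strub. Proving differential privacy via probabilistic couplings. \emph{LICS}, 2016. arXiv:1601.05047.
\bibitem{BGZ} G.~Barthe, B.~Gr\'egoire and S.~Zanella-B\'eguelin. Formal certification of code-based cryptographic proofs. \emph{POPL}, 2009.
\bibitem{BKOZ} G.~Barthe, B.~K\"opf, F.~Olmedo and S.~Zanella-B\'eguelin. Probabilistic relational reasoning for differential privacy. \emph{POPL}, 2012.
\bibitem{Batz} K.~Batz, J.-P.~Katoen, F.~Randone and T.~Winkler. Foundations for deductive verification of continuous probabilistic programs: from Lebesgue to Riemann and back. arXiv:2502.19388, 2025.
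\bibitem{BS} D.~P.~Bertsekas and S.~E.~Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{Elek} G.~Elek. Finite graphs and amenability. \emph{J. Funct. Anal.} 263, 2012.
\bibitem{Jech} T.~Jech. \emph{Set Theory}, third edition. Springer, 2003.
\bibitem{Kaimanovich} V.~A.~Kaimanovich. Amenability, hyperfiniteness, and isoperimetric inequalities. \emph{C. R. Acad. Sci. Paris S\'er. I} 325, 1997.
\bibitem{Katsumata} S.~Katsumata. Parametric effect monads and semantics of effect systems. \emph{POPL}, 2014.
\bibitem{KSU} S.~Katsumata, T.~Sato and T.~Uustalu. Codensity lifting of monads and its dual. \emph{Log. Methods Comput. Sci.} 14, 2018. arXiv:1810.07972.
\bibitem{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KM} A.~S.~Kechris and B.~D.~Miller. \emph{Topics in Orbit Equivalence}. Lecture Notes in Mathematics 1852, Springer, 2004.
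\bibitem{Komjath} P.~Komj\'ath. Five degrees of separation. \emph{Proc. Amer. Math. Soc.} 130, 2002.
\bibitem{MS} D.~A.~Martin and R.~M.~Solovay. Internal Cohen extensions. \emph{Ann. Math. Logic} 2, 1970.
\bibitem{Sato} T.~Sato. Approximate relational Hoare logic for continuous random samplings. \emph{MFPS}, 2016. arXiv:1603.01445.
\bibitem{Span} T.~Sato, G.~Barthe, M.~Gaboardi, J.~Hsu and S.~Katsumata. Approximate span liftings. \emph{LICS}, 2019. arXiv:1710.09010.
\bibitem{SK} T.~Sato and S.~Katsumata. Divergences on monads for relational program logics. arXiv:2206.05716, 2022.
\bibitem{Sierpinski} W.~Sierpi\'nski. \emph{Hypoth\`ese du continu}. Monografie Matematyczne 4, 1934.
\bibitem{TW} G.~Tomkowicz and S.~Wagon. \emph{The Banach--Tarski Paradox}, second edition. Cambridge University Press, 2016.
\bibitem{Walley} P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.
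\bibitem{WS} P.~Wild and L.~Schr\"oder. Characteristic logics for behavioural metrics via fuzzy lax extensions. \emph{CONCUR}, 2020.
\end{thebibliography}
\end{document}
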